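\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fcl}{\mathcal F_{\mathrm{cl}}}
\newcommand{\Fbi}{\mathcal F_{\mathrm{bi}}}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Proposition}[Th]{Proposition}
\newtheorem{Lemma}[Th]{Lemma}

\title{Sharp Ridge Dependence in the Deterministic Complexity\\ of Constrained Variable Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable projection removes the linear block of a separable least-squares model by an exact ridge solve. Zangrando, Venturini, Rinaldi and Tudisco extended it to convex constraints and to a bilevel form whose two levels use different matrices. Their method reaches Frank--Wolfe gap $\eps$ in $O(L\eps^{-2})$ iterations, where $L$ grows as the ridge parameter $\lambda$ tends to zero. We determine how much of this growth is unavoidable. We consider deterministic algorithms in unrestricted dimension, with $\lambda\le1$ and $\eps$ below a small constant times $\sqrt\lambda$. The data, their first two derivatives, the initial value and the diameter of the constrained block are bounded by absolute constants. For four oracles (linear minimization, automatic-differentiation products, Golub--Pereyra Jacobians, and Jacobians of the data) the optimal number of calls is $\Theta(\lambda^{-e}\eps^{-2})$. The exponents are $e=1,\frac34,\frac12,\frac12$ for the classical problem and $e=2,\frac32,\frac54,1$ for the bilevel problem. The known guarantee is therefore optimal in linear minimizations and can be improved by a power of $\lambda$ for each of the other three oracles.
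\end{abstract}

\section{Introduction}\label{sec:intro}

A last linear layer, a matrix of codes or a convolution kernel can be fitted exactly by ridge regression once the other parameters $\theta$ of a model are fixed. Variable projection, or VarPro \cite{GP}, substitutes this fit into the loss and optimizes over $\theta$ only. Zangrando, Venturini, Rinaldi and Tudisco \cite{ZVRT} introduced a constrained bilevel version. With a plain ridge penalty and no upper-level regularizer, it reads
\begin{equation}\label{eq:problem}
\min_{\theta\in\mathcal C} f(\theta):=\frac12\|M_U(\theta)\widehat w(\theta)-y_U(\theta)\|^2,
\qquad
\widehat w(\theta):=\arg\min_w\|M_L(\theta)w-y_L(\theta)\|^2,
\end{equation}
where $\mathcal C$ is convex and the penalty is included in the lower-level data:
\begin{equation}\label{eq:ridge}
M_L(\theta)=\begin{bmatrix}A(\theta)\\ \sqrt\lambda\, I\end{bmatrix},
\qquad
y_L(\theta)=\begin{bmatrix}b(\theta)\\0\end{bmatrix}.
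\end{equation}
We call the problem \emph{classical} if $M_U=M_L$ and $y_U=y_L$. The general case arises when the linear block is fitted on one split of the data and evaluated on another.

Each iteration of their method, CR-VarPro, uses one hypergradient, assembled from vector-Jacobian products, and one call to a linear minimization oracle (LMO). It reaches Frank--Wolfe gap $\eps$ within $O(L\eps^{-2})$ iterations, where $L$ is a Lipschitz constant of $\nabla f$ \cite[Theorem 5.1]{ZVRT}. Even for well-scaled data, the elimination can make $L$ a negative power of $\lambda$, and $\lambda$ is typically small: the dictionary-learning experiment of \cite{ZVRT} uses $10^{-5}$.

We ask which powers of $\lambda$ every method must pay. The answer depends on what is counted, and on the bound $\tau$ for $\|M_UM_L^+\|$, which measures how strongly the upper level amplifies a change in the lower-level targets. Table~\ref{tab:main} gives the answer, and Theorem~\ref{th:main} is the precise statement.

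\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
Oracle counted & Classical & Bilevel, $\|M_UM_L^+\|\le\tau$ & Bilevel, no such bound\\
\hline
Linear minimization & $\lambda^{-1}$ & $\tau^{2}\lambda^{-1}$ & $\lambda^{-2}$\\
Products & $\lambda^{-3/4}$ & $\tau^{3/2}\lambda^{-3/4}$ & $\lambda^{-3/2}$\\
Reduced (Golub--Pereyra) Jacobian & $\lambda^{-1/2}$ & $\tau\lambda^{-3/4}$ & $\lambda^{-5/4}$\\
Data Jacobian & $\lambda^{-1/2}$ & $\tau\lambda^{-1/2}$ & $\lambda^{-1}$\\
\hline
\end{tabular}
\caption{The optimal deterministic worst-case number of calls is $\Theta(\text{entry}\cdot\eps^{-2})$. The problems are normalized as in Section~\ref{sec:classes}, the dimension is unrestricted, $0<\lambda\le1$, $1\le\tau\le2/\sqrt\lambda$ and $\eps\le10^{-8}\sqrt\lambda$. Constants are not optimized.}
\label{tab:main}
\end{table}

\subsection{Contributions}
In the setting of Table~\ref{tab:main}, we prove the following.
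\begin{itemize}
\item The iteration bound of CR-VarPro is optimal jointly in $\lambda$, $\tau$ and $\eps$. No deterministic method needs fewer LMO calls, up to a constant factor, even if the data are affine in $\theta$ and fully known.

\item The number of hypergradients can be reduced by a factor $\tau^{1/2}\lambda^{-1/4}$ if convex quadratic subproblems over $\mathcal C$ are allowed. No deterministic method based on Jacobian-vector and vector-Jacobian products gains more.

\item A projection-free variant of CR-VarPro that reuses a linearization of the data is optimal in LMO calls and in data Jacobians at the same time.

\item The bilevel extension is strictly harder than the classical problem. For three oracles it squares the dependence on $\lambda$. For the Golub--Pereyra Jacobian the loss is larger. This Jacobian is as good as the whole derivative of the data on classical problems, whereas on bilevel problems with $\tau=1$ it is no better than products in the worst case.
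\end{itemize}

\subsection{Organization}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:setting} defines the problem classes and the oracles and analyzes the reduced Hessian. Section~\ref{sec:alg} describes two algorithms. Section~\ref{sec:analysis} states the main theorem and proves the upper bounds, and Section~\ref{sec:examples} constructs the matching examples.

\section{Related Work}\label{sec:related}

Golub and Pereyra \cite{GP} derived the Jacobians of $\widehat w$ and of the reduced residual, and Ruhe and Wedin \cite{RW} studied the second-order structure of the classical reduced problem. The best worst-case bounds we know for \eqref{eq:problem} come from general nonlinear least squares. The accelerated Levenberg--Marquardt method of Marumo, Okuno and Takeda \cite{MOT} can be applied to the reduced residual. With the derivative bounds of Section~\ref{sec:hessian}, it needs $O(\tau\lambda^{-1}\eps^{-2})$ reduced Jacobians or $\widetilde O(\tau^{3/2}\lambda^{-1}\eps^{-2})$ products, for a stronger stationarity measure. For the Frank--Wolfe gap we improve both counts by a factor $\lambda^{-1/4}$. Yudin and Gasnikov \cite{YG} prove lower bounds for Gauss--Newton methods by placing a hard function inside a single scalar equation. The same idea appears in our bound for data Jacobians.

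\paragraph{Condition numbers in bilevel optimization}
Chen, Ji and Zhang \cite{CJZ} show that $\widetilde\Theta(\kappa^{5/2}\eps^{-2})$ first-order calls are necessary and sufficient when the lower level is a quadratic with a fixed Hessian of condition number $\kappa$. Their count includes the work of solving the lower level. In our setting that solve is free, the lower-level Hessian depends on $\theta$, and both levels are least-squares problems. Our evaluation bounds use the chain function of Carmon, Duchi, Hinder and Sidford \cite{CDHS} and the resisting-oracle technique \cite{NY}. Our addition is to realize that chain by ridge problems with bounded data, at the largest scale each oracle permits.

\paragraph{Conditional-gradient and momentum methods}
The $O(\eps^{-2})$ bound for the nonconvex Frank--Wolfe gap is due to Lacoste-Julien \cite{LJ}. Our LMO example adds a concave term to the squared-norm example on a simplex of Jaggi \cite{Jaggi} and Lan \cite{Lan}. Hamaguchi, Marumo and Takeda \cite{HMT} also use a known objective and a hidden feasible set, to prove that $\Omega(\eps^{-2})$ projections are necessary. They show further that constraints prevent first-order acceleration, even for quadratics, when stationarity is measured by distance to the normal cone. Our acceleration concerns the Frank--Wolfe gap, which is the weaker measure used in \cite{ZVRT}. Algorithm~\ref{alg:lazy} borrows the reuse of derivatives from \cite{DCJ,LZ}. Algorithm~\ref{alg:hb} takes unit momentum, restarts, averaging and a trapezoid estimate from the unconstrained method of Marumo and Takeda \cite{MT}; see also \cite{LL}.

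\section{Problem setting}\label{sec:setting}

\subsection{Notation}
Vectors carry the Euclidean norm, and matrices and multilinear maps carry the operator norm. For $W\succ0$ we write $\|v\|_W^2=v^\top Wv$. All constants in $O$, $\Omega$ and $\Theta$ are absolute. Throughout, $0<\lambda\le1$, $\tau\ge1$, and
\[
\sigma:=\sqrt\lambda,\qquad K:=\tau/\sigma .
\]
The \emph{data} of \eqref{eq:problem} are $Z=(M_L,y_L,M_U,y_U)$, and $\|Z\|$ is the largest of the four norms. The reduced residual is $r(\theta)=\mathcal R(Z(\theta))$, where
\[
\mathcal R(Z):=M_U(M_L^\top M_L)^{-1}M_L^\top y_L-y_U .
\]
Thus $f=\frac12\|r\|^2$. We write $J=Dr$.

\subsection{Problem classes and oracles}\label{sec:classes}

The class $\Fbi(\lambda,\tau)$ consists of the problems \eqref{eq:problem}--\eqref{eq:ridge}, in any dimensions, with $Z\in C^2(\R^p)$, $M_U$ of full column rank and a starting point $\theta^{(0)}\in\mathcal C$, such that:
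\begin{itemize}
\item[(A1)] $\mathcal C=\mathcal C_A\times\R^{p_B}$ with $p_B\ge0$, the set $\mathcal C_A$ is compact and convex with diameter at most $2$, and $f(\theta^{(0)})\le2$;
\item[(A2)] $\|Z\|,\|DZ\|,\|D^2Z\|\le2$ on $\mathcal C$;
\item[(A3)] $\|M_UM_L^+\|\le\tau$ on $\mathcal C$.
\end{itemize}
Condition (A2) implies (A3) with $\tau=2/\sigma$, which gives the last column of Table~\ref{tab:main}. For a classical problem $M_UM_L^+$ is an orthogonal projector. The classical problems satisfying (A1) and (A2) therefore form a subclass $\Fcl(\lambda)\subset\Fbi(\lambda,1)$, for which we always take $\tau=1$.

As in \cite{ZVRT}, stationarity is measured by the gap
\begin{equation}\label{eq:gap}
g(\theta):=\max\bigl\{\langle\nabla f(\theta),\theta-u\rangle:\ u\in\mathcal C,\ \|u_B-\theta_B\|\le1\bigr\}.
\end{equation}
Every $u$ in \eqref{eq:gap} satisfies $\|u-\theta\|\le3$. We write $\operatorname{BLMO}(\theta,v)$ for a minimizer of $\langle v,u\rangle$ over these $u$. It costs one linear minimization over $\mathcal C_A$.

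An algorithm receives the dimensions, $\lambda,\tau,\eps$ and $\theta^{(0)}$. It must return $\theta\in\mathcal C$ with $g(\theta)\le\eps$. We count calls to one of four oracles, and all other computation is free.
\begin{itemize}
\item \emph{Linear minimization.} Given $v$, it returns some minimizer of $\langle v,\cdot\rangle$ over $\mathcal C_A$.
\item \emph{Products.} Given $(\theta,d,E)$, it returns $Z(\theta)$, $DZ(\theta)[d]$ and $DZ(\theta)^*[E]$. Two calls give $f(\theta)$ and $\nabla f(\theta)$.
\item \emph{Reduced Jacobian.} It returns the same information, together with the matrices $D\widehat w(\theta)$ and $J(\theta)$.
\item \emph{Data Jacobian.} It returns $Z(\theta)$ and the whole linear map $DZ(\theta)$.
\end{itemize}
For the first oracle, $Z$ is known and $\mathcal C_A$ is not. For the other three, $\mathcal C$ is known, $Z$ is not, and queries may be made anywhere in $\R^p$. These three are listed in increasing order of strength. The \emph{complexity} of a class is the least worst-case number of calls of a deterministic algorithm.

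\subsection{Structure of the reduced Hessian}\label{sec:hessian}

Let $H(\theta)$ be the Hessian that $f$ would have at $\theta$ if the data were replaced by their linearization. With $\dot Z=DZ(\theta)[d]$,
\begin{equation}\label{eq:H}
d^\top H(\theta)d:=\frac{d^2}{dt^2}\Big|_{t=0}\frac12\|\mathcal R(Z+t\dot Z)\|^2
=\|Jd\|^2+\langle r,D^2\mathcal R(Z)[\dot Z,\dot Z]\rangle .
\end{equation}
The upper bounds rest on a separation of scales. The Hessian of $f$ can have size $K^2$, but locally it is within $O(K)$ of a constant matrix.

\begin{Proposition}\label{prop:reg}
There is an absolute constant $C_0\ge1$ such that every problem in $\Fbi(\lambda,\tau)$ satisfies $\|\nabla^2f\|\le L:=C_0K^2$ on $\mathcal C$. Moreover, let $x_0\in\mathcal C$ with $f(x_0)\le2$, and put $\mathcal S(x_0):=\{x\in\mathcal C:\|x-x_0\|\le\sigma/K\}$. Then for $x\in\mathcal S(x_0)$,
\begin{equation}\label{eq:local}
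\|\nabla^2f(x)-H(x_0)\|\le\gamma:=C_0K,
\qquad
\|\nabla^2f(x)-J(x_0)^\top J(x_0)\|\le\gamma/\sigma .
\end{equation}
\end{Proposition}

\begin{proof}
Fix $\theta\in\mathcal C$. Write $M_L=UP$, where $P=(M_L^\top M_L)^{1/2}\succeq\sigma I$ and $U^\top U=I$. Then $\|M_UP^{-1}\|=\|M_UM_L^+\|\le\tau$.

Extend the rational map $\mathcal R$ to complex data, using transposition without conjugation. Let $E=(E_L,e_L,E_U,e_U)$ be complex with $\|E\|\le\sigma/4$, and put $X=U+E_LP^{-1}$. Then $\|X\|\le5/4$, $\|X^\top X-I\|\le9/16$, and
\[
\mathcal R(Z+E)=(M_U+E_U)P^{-1}(X^\top X)^{-1}X^\top(y_L+e_L)-(y_U+e_U).
\]
Hence $\mathcal R$ is holomorphic on this ball, with norm at most $\frac{5\tau}4\cdot\frac{16}7\cdot\frac54\cdot\frac94+\frac94\le11\tau$. Cauchy's estimate on a polydisc of radius $\sigma/(4j)$ gives
\[
\|D^j\mathcal R(Z)\|\le11\tau(4j/\sigma)^j=O(K\sigma^{1-j}),\qquad j=1,2,3 .
\]
By (A2) and the chain rule, $\|J\|=O(K)$ and $\|D^2r\|=O(K/\sigma)$. Also $d^\top(\nabla^2f-H)d=\langle r,D\mathcal R(Z)[D^2Z[d,d]]\rangle$. Together with \eqref{eq:H} and its derivative, this gives on $\mathcal C$
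\[
\|\nabla^2f-H\|=O(K\|r\|),\qquad
\|H-J^\top J\|=O\Big(\frac{K\|r\|}{\sigma}\Big),\qquad
\|DH\|=O\Big(\frac{K^2}\sigma+\frac{K\|r\|}{\sigma^2}\Big).
\]
Since $\|r\|\le11\tau=11K\sigma$, we obtain $\|\nabla^2f\|=O(K^2)$ and $\|DH\|=O(K^2/\sigma)$. On $\mathcal S(x_0)$ it follows that $\|H-H(x_0)\|=O(K)$, and $\|r\|\le2+O(K)\sigma/K=O(1)$. The first two displayed estimates now give \eqref{eq:local}.
\end{proof}

By \eqref{eq:H}, one data Jacobian determines $H(\theta)$. In the classical case less information suffices. The following identity is a form of the standard second-order formulas for VarPro \cite{RW}.

\begin{Proposition}\label{prop:classical}
For a classical problem with matrix $M=M_L$,
\[
d^\top Hd=\|Jd\|^2-2\langle Jd,\,M\,D\widehat w[d]\rangle .
\]
In particular, one call to the reduced-Jacobian oracle determines $H(\theta)$.
\end{Proposition}

\begin{proof}
Let dots denote derivatives along the line $Z+t\dot Z$. Along this line $M^\top r=0$, so $\dot M^\top r=-M^\top\dot r$, and the derivative of $\frac12\|r\|^2$ is $\langle r,\dot M\widehat w-\dot y\rangle$. The second derivative is $\langle\dot r,\dot M\widehat w-\dot y\rangle+\langle r,\dot M\dot w\rangle$. Substituting $\dot M\widehat w-\dot y=\dot r-M\dot w$ and $\dot M^\top r=-M^\top\dot r$ proves the identity.
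\end{proof}

\section{The algorithms}\label{sec:alg}

Algorithm~\ref{alg:lazy} is CR-VarPro with a fixed stepsize and an affine model of the hypergradient. The model is built at an anchor $z$ and is kept until the iterate leaves a small ball around $z$.

\begin{algorithm}[h]
\caption{CR-VarPro with a reused linearization}\label{alg:lazy}
\begin{algorithmic}
\STATE Set $\varrho=\eps/(12\gamma)$, $\alpha=\eps/(18L)$ and $\theta=z=\theta^{(0)}$; compute $\nabla f(z)$ and $H(z)$
\LOOP
\STATE If $\|\theta-z\|>\varrho$, set $z=\theta$ and compute $\nabla f(z)$ and $H(z)$
\STATE Set $v=\nabla f(z)+H(z)(\theta-z)$ and $\bar\theta=\operatorname{BLMO}(\theta,v)$
\STATE If $\langle v,\theta-\bar\theta\rangle\le3\eps/4$, \textbf{return} $\theta$
\STATE Set $\theta=\theta+\alpha(\bar\theta-\theta)$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

When $H$ is not available, Algorithm~\ref{alg:hb} uses momentum. It runs in epochs and is not projection-free. An epoch that starts at $x_0$ uses
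\begin{equation}\label{eq:choices}
(B,\ell)=(0,\,64L)\ \text{ with products},
\qquad
(B,\ell)=\bigl(J(x_0)^\top J(x_0),\,64\gamma/\sigma\bigr)\ \text{ with reduced Jacobians}.
\end{equation}
The returned average contains $x_k$ in place of $x_{k-1}$. This replacement cancels the error that the large matrix $B$ would otherwise leave in the gradient.

\begin{algorithm}[h]
\caption{Restarted heavy-ball VarPro}\label{alg:hb}
\begin{algorithmic}
\STATE Set $k=\lceil\sqrt{\ell/\gamma}\,\rceil$, $\nu=\eps/(24\sqrt\gamma)$, $\delta=\nu^2/8$ and $x_0=\theta^{(0)}$
\LOOP
\STATE Set $W=B+\ell I$ as in \eqref{eq:choices}, and $x_{-1}=x_0$
\FOR{$t=0,\dots,k-1$}
\STATE $x_{t+1}=\arg\min_{x\in\mathcal S(x_0)}\ \langle\nabla f(x_t),x\rangle+\frac12\|x-2x_t+x_{t-1}\|_W^2$
\ENDFOR
\STATE If $f(x_t)>f(x_0)-\delta$ for all $t\le k$, \textbf{return} $\bar x=(x_0+\dots+x_{k-2}+x_k)/k$
\STATE Replace $x_0$ by an iterate $x_t$ with $f(x_t)\le f(x_0)-\delta$
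\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}\label{sec:analysis}

\begin{Th}\label{th:main}
Let $0<\lambda\le1$, $1\le\tau\le2/\sqrt\lambda$ and $0<\eps\le10^{-8}\sqrt\lambda$. For each of the four oracles, the deterministic complexities of $\Fcl(\lambda)$ and $\Fbi(\lambda,\tau)$ are $\Theta(\mathcal N\eps^{-2})$, where $\mathcal N$ is the corresponding entry of Table~\ref{tab:main}.
\end{Th}

\begin{proof}
Theorem~\ref{th:lazy} gives the upper bounds in the first and last rows. With Proposition~\ref{prop:classical}, it also gives the classical entry of the third row. Theorem~\ref{th:hb} gives the remaining upper bounds.

For $\tau\le1/\sigma$ the lower bounds are Theorems~\ref{th:lmo} and~\ref{th:chain}. The classical entry of the third row follows from the last row, because a data Jacobian simulates a reduced Jacobian. For $1/\sigma<\tau\le2/\sigma$, use the inclusion $\Fbi(\lambda,1/\sigma)\subset\Fbi(\lambda,\tau)$.
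\end{proof}

\begin{Th}\label{th:lazy}
On $\Fbi(\lambda,\tau)$ with $0<\eps\le\sigma$, Algorithm~\ref{alg:lazy} returns a point of $\mathcal C$ with gap at most $\eps$. It uses $O(K^2\eps^{-2})$ LMO calls and $O(K\eps^{-2})$ evaluations of $(\nabla f,H)$.
\end{Th}

\begin{proof}
Assume inductively that $f$ has not increased, so that $f(z)\le2$. When $v$ is formed we have $\|\theta-z\|\le\varrho\le\sigma/K$. By \eqref{eq:local}, $\|v-\nabla f(\theta)\|\le\gamma\varrho=\eps/12$. Replacing $\nabla f(\theta)$ by $v$ therefore changes each inner product in \eqref{eq:gap} by at most $\eps/4$.

If the algorithm stops, then $g(\theta)\le\eps$. Otherwise $\langle\nabla f(\theta),\theta-\bar\theta\rangle>\eps/2$, and the step lowers $f$ by at least $\alpha\eps/2-9L\alpha^2/2=\alpha\eps/4$. Since $f\ge0$, there are at most $8/(\alpha\eps)=144L/\eps^2$ steps.

Each step has length at most $3\alpha$, so consecutive anchors are separated by more than $\varrho/(3\alpha)$ steps. The anchor changes at most $24/(\varrho\eps)=288\gamma/\eps^2$ times.
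\end{proof}

\begin{Th}\label{th:hb}
On $\Fbi(\lambda,\tau)$ with $0<\eps\le\sigma/3$, Algorithm~\ref{alg:hb} returns a point of $\mathcal C$ with gap at most $\eps$. With the two choices in \eqref{eq:choices} it uses, respectively, $O(K^{3/2}\eps^{-2})$ product calls and $O(K\sigma^{-1/2}\eps^{-2})$ reduced-Jacobian calls.
\end{Th}

\begin{proof}
Every restart lowers $f$ by at least $\delta$. Hence $f(x_0)\le2$ in every epoch, and there are at most $1+2/\delta$ epochs. Each makes $O(k)$ calls. The total is $O(\sqrt{\ell\gamma}\,\eps^{-2})$, which gives both counts.

It remains to bound $g(\bar x)$ in the last epoch. Write $f_t=f(x_t)$, $\nabla f_t=\nabla f(x_t)$ and $v_t=x_t-x_{t-1}$. Then $v_0=0$ and $f_t>f_0-\delta$ for all $t\le k$. Both choices satisfy $64\gamma\le\ell\le64\gamma^2$, so $8\le k\le2\sqrt{\ell/\gamma}$.

By Proposition~\ref{prop:reg}, $\|\nabla^2f-B\|\le\ell$ on $\mathcal S(x_0)$. Since $B\succeq0$, on this set
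\begin{equation}\label{eq:W}
-W\preceq\nabla^2f\preceq W,\qquad\|\nabla^2f-W\|\le2\ell .
\end{equation}
By \eqref{eq:local}, on the same set $f$ is a quadratic plus a function with $\gamma$-Lipschitz gradient. Finally, with $G_t:=\nabla f_t+W(v_{t+1}-v_t)$, the optimality condition for $x_{t+1}$ is
\begin{equation}\label{eq:vi}
\langle G_t,x_{t+1}-u\rangle\le0\qquad\text{for all }u\in\mathcal S(x_0).
\end{equation}

\textbf{Step 1: the steps are short.}
Fix $1\le n\le k$. Take $u=x_{t-1}$ in \eqref{eq:vi}, so that $x_{t+1}-u=v_{t+1}+v_t$, and sum over $0\le t<n$:
\[
\|v_n\|_W^2+\sum_{t=1}^{n-1}\langle\nabla f_{t-1}+\nabla f_t,v_t\rangle+\langle\nabla f_{n-1},v_n\rangle\le0 .
\]
The trapezoid rule is exact for the quadratic part of $f$. Applying the descent lemma to the other part from both endpoints gives
\[
\langle\nabla f_{t-1}+\nabla f_t,v_t\rangle\ge2(f_t-f_{t-1})-\gamma\|v_t\|^2 .
\]
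By \eqref{eq:W}, $\langle\nabla f_{n-1},v_n\rangle\ge f_n-f_{n-1}-\frac12\|v_n\|_W^2$. Therefore
\[
\frac12\|v_n\|_W^2\le2f_0-f_n-f_{n-1}+\gamma\sum_{t<n}\|v_t\|^2
\le2\delta+\frac{\gamma k}{\ell}\max_t\|v_t\|_W^2 .
\]
Since $\gamma k/\ell\le1/4$, maximizing over $n$ gives $\|v_t\|_W\le\sqrt{8\delta}=\nu$ for all $t$.

Any two iterates are thus within $k\nu$ in the $W$-norm. Their Euclidean distance is at most $k\nu/\sqrt\ell\le2\nu/\sqrt\gamma<\sigma/K$. The ball constraint in $\mathcal S(x_0)$ is never active, so by convexity \eqref{eq:vi} holds for all $u\in\mathcal C$.

\textbf{Step 2: the mean of the $G_t$ is close to $\nabla f(\bar x)$.}
Put
\[
\bar G:=\frac1k\sum_{t=0}^{k-1}G_t=\frac1k\sum_{t=0}^{k-1}\nabla f_t+\frac1kWv_k,
\qquad
G':=\frac1k\bigl(\nabla f_0+\dots+\nabla f_{k-2}+\nabla f_k\bigr).
\]
The gradient of the quadratic part commutes with averaging, so $\|\nabla f(\bar x)-G'\|\le\gamma\cdot2\nu/\sqrt\gamma$. By \eqref{eq:W},
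\[
\|G'-\bar G\|=\frac1k\|\nabla f_k-\nabla f_{k-1}-Wv_k\|\le\frac{2\ell\|v_k\|}k\le\frac{2\sqrt\ell\,\nu}k\le2\sqrt\gamma\,\nu .
\]
Hence $\|\nabla f(\bar x)-\bar G\|\le4\sqrt\gamma\,\nu=\eps/6$.

\textbf{Step 3: the gap.}
Let $u\in\mathcal C$. By \eqref{eq:vi} and the identity $\sum_{t=0}^{k-1}(\bar x-x_{t+1})=x_0-x_{k-1}$,
\[
\langle\bar G,\bar x-u\rangle\le\frac1k\sum_{t=0}^{k-1}\langle G_t,\bar x-x_{t+1}\rangle
=\frac1k\sum_{t=0}^{k-1}\langle G_t-\nabla f_0,\bar x-x_{t+1}\rangle+\frac1k\langle\nabla f_0,x_0-x_{k-1}\rangle .
\]
Step 1 and \eqref{eq:W} give $\|G_t-\nabla f_0\|_{W^{-1}}\le(t+2)\nu\le2k\nu$ and $\|\bar x-x_{t+1}\|_W\le k\nu$. They also give
\[
\langle\nabla f_0,x_0-x_{k-1}\rangle\le f_0-f_{k-1}+\tfrac12k^2\nu^2\le k^2\nu^2 .
\]
Thus $\langle\bar G,\bar x-u\rangle\le3k^2\nu^2\le\ell\eps^2/(48\gamma^2)\le\frac43\eps^2$. Combining this with Step 2, we get $g(\bar x)\le3\cdot\eps/6+\frac43\eps^2\le\eps$.
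\end{proof}

\section{Worst-case examples}\label{sec:examples}

In this section $1\le\tau\le1/\sigma$ and $p_B=0$. Both examples use small ridge problems whose reduced objective is a steep increasing function of a squared norm.

Let $c$ be a vector-valued $C^2$ map on $\R^p$ with $\|c\|,\|Dc\|,\|D^2c\|\le1$ on $\mathcal C$. Put $s=\|c\|^2$ and $\phi(s)=s/(2\lambda+s)$. We define three models through their residuals.

\medskip\noindent
\emph{Model I} is classical, so $\tau=1$. It has $w\in\R$ and $Aw-b=(\sigma w-\frac12,\ wc,\ -c)$.

\medskip\noindent
\emph{Model II} has $w=(w_0,w_1,w')$, where $w_0,w_1$ are scalars, and
\[
Aw-b=\bigl(\sigma w_0+\langle c,w'\rangle-1,\ \sigma w_1-1\bigr),\qquad
M_Uw-y_U=\Bigl(\tfrac{\tau\sigma}{\sqrt2}(w_1-w_0),\ \tfrac{\sigma}{\sqrt2}w_1,\ \tfrac{\tau\sigma}2w',\ -c\Bigr).
\]
\emph{Model III} uses a constant $s_*\ge0$ such that $s\ge s_*$ everywhere. With $\beta=1-\phi(s_*)$, it has $w=(w_0,w_1)\in\R^2$ and
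\[
Aw-b=\bigl(\sigma w_0-1,\ w_0c,\ \sigma w_1-\beta\bigr),\qquad
M_Uw-y_U=\Bigl(\tfrac{\tau\sigma}{\sqrt2}(w_1-w_0)+\tfrac12+\tfrac s4,\ \tfrac{\sigma}{\sqrt2}w_1\Bigr).
\]
Set $\Lambda=K^2$ for Models I and II, and $\Lambda=K/\sigma$ for Model III.

\begin{Lemma}\label{lem:models}
Each model satisfies (A2) and (A3), and its matrix $M_U$ has full column rank. Its objective is $f=\psi(s)$, where $\psi$ does not depend on $c$ and
\begin{equation}\label{eq:psi}
\psi'(s)\ge\frac18,\qquad
\psi'(s)\ge\frac{\Lambda}{72}\ \text{ if }s\le\lambda,\qquad
s\psi'(s)\ge\frac{\sigma}{12}\ \text{ if }s\ge\lambda .
\end{equation}
In Models I and II, $\psi(s)\le1$ if $s\le1/\Lambda$. In Model III, $\psi(s)\le1$ if $s\le\min\{1,s_*+1/\Lambda\}$, and both $\widehat w$ and $r$ are functions of $s$ alone.
\end{Lemma}

\begin{proof}
In Model I, $2f=\frac14+s-\frac{\lambda}{4(2\lambda+s)}=\frac18+\frac18\phi+s$.

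In Model II, $\sigma\widehat w_0=(1-\phi)/2$, $\sigma\widehat w_1=1/2$ and $\widehat w'=c/(2\lambda+s)$. Since $\lambda\|\widehat w'\|^2=\phi(1-\phi)/2$, we get $2f=\frac{\tau^2}8\phi^2+\frac18+\frac{\tau^2}8\phi(1-\phi)+s$. In both models, therefore,
\[
\psi(s)=\frac1{16}+\frac{\tau^2}{16}\phi(s)+\frac s2 .
\]
In Model III, $\sigma\widehat w_0=(1-\phi)/2$ and $\sigma\widehat w_1=\beta/2$. Thus $\widehat w$ and $r$ depend only on $s$, and
\[
\psi(s)=\frac12\Bigl(\frac12+\frac s4+\frac{\tau}{\sqrt8}\bigl(\phi(s)-\phi(s_*)\bigr)\Bigr)^2+\frac{\beta^2}{16}.
\]
The bracket is at least $1/2$ because $s\ge s_*$. In all three models it follows that
\[
\psi'(s)\ge\frac18+\frac{\Lambda\lambda}{16}\phi'(s)=\frac18+\frac{\Lambda\lambda^2}{8(2\lambda+s)^2}.
\]
This gives the first two bounds in \eqref{eq:psi}. For $s\ge\lambda$, using $\Lambda\lambda\ge1$, it gives $s\psi'(s)\ge s/8+\lambda/(72s)\ge\sigma/12$. The upper bounds on $\psi$ follow from $\phi(0)=0$ and $0\le\phi'\le1/(2\lambda)$.

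Condition (A3) is automatic for Model I. For the other two, with $w'$ absent in Model III, the inequality $(w_1-w_0)^2\le\frac32(w_0^2+2w_1^2)$ gives
\[
\|M_Uw\|^2\le\tau^2\lambda\bigl(w_0^2+2w_1^2+\|w'\|^2\bigr)\le\tau^2\|M_Lw\|^2 .
\]
This proves (A3), and also $\|M_U\|^2\le2$. In all three models $\|M_L\|^2\le2\lambda+s\le3$ and $\|y_L\|^2,\|y_U\|^2\le2$ on $\mathcal C$. The derivative bounds in (A2) follow from those of $c$ and from $\|\nabla s\|\le2$, $\|\nabla^2s\|\le4$. Full column rank is clear from the formulas.
\end{proof}

\subsection{Example 1: A known model on a hidden polytope}

The objective below has two competing terms. One favors spreading the weight over many vertices. The other favors concentrating it on the vertices discovered last.

\begin{Th}\label{th:lmo}
Let $1\le\tau\le1/\sigma$ and $0<\eps\le\sigma/100$. Every deterministic algorithm needs $\Omega(K^2\eps^{-2})$ LMO calls on some problem in $\Fbi(\lambda,\tau)$ whose data are affine in $\theta$. For $\tau=1$ the problem can be taken in $\Fcl(\lambda)$.
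\end{Th}

\begin{proof}
Let $m=\lceil K^2\rceil$ and $T=\lfloor K^2/(40\eps)^2\rfloor$, so that $T\ge2m$. Write $\theta=(x,z)\in\R^{2T}\times\R^{2T}$. For orthonormal systems $e_1,\dots,e_T$ and $u_1,\dots,u_T$ in $\R^{2T}$, put
\[
z_j=T^{-1/2}(u_1+\dots+u_j),\qquad\zeta_j=(e_j,z_j),\qquad
\mathcal C=\operatorname{conv}\{\zeta_1,\dots,\zeta_T\},\qquad
\theta^{(0)}=\frac1m\sum_{j\le m}\zeta_j .
\]
The diameter of $\mathcal C$ is at most $\sqrt3$, and $\|x\|,\|z\|\le1$ on $\mathcal C$.

Take Model I if $\tau=1$ and Model II otherwise, with $c(\theta)=x$. Add an independent linear variable $w''\in\R^{2T}$ whose residual at both levels is $(\sigma\langle z,w''\rangle-1,\ \sigma w'')$. The rows $\sigma w''$ are its ridge rows. The data are affine and do not depend on the orthonormal systems. The matrices are block diagonal and the targets have norm at most $\sqrt3$, so (A2) and (A3) still hold. The objective is
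\[
f(x,z)=\psi(\|x\|^2)+\frac1{2(1+\|z\|^2)} .
\]
At the starting point $\|x\|^2=1/m\le1/\Lambda$, so $f(\theta^{(0)})\le2$.

\textbf{Step 1: a point that does not use $\zeta_T$ has a large gap.}
Let $\theta=\sum_j\pi_j\zeta_j$ be a convex combination with $\pi_T=0$, and let $s=\|x\|^2=\sum_j\pi_j^2$. Since $\langle z_i,z_j\rangle=\min\{i,j\}/T$,
\[
\langle z,z_T-z\rangle=\frac{\Sigma}{2T},\qquad\text{where }\Sigma:=\sum_{i,j}\pi_i\pi_j|i-j| .
\]
Choosing $u=\zeta_T$ in \eqref{eq:gap} gives
\[
g(\theta)\ge2s\psi'(s)+\frac{\langle z,z_T-z\rangle}{(1+\|z\|^2)^2}\ge2s\psi'(s)+\frac{\Sigma}{8T}.
\]
If $s>1/4$, then $g(\theta)\ge1/16>\eps$ by \eqref{eq:psi}.

If $s\le1/4$, let $k=\lceil1/(4s)\rceil$. By Cauchy--Schwarz, $\sum_i\pi_i\pi_{i+l}\le s$ for every integer $l$. The pairs with $|i-j|<k$ therefore have total weight at most $(2k-1)s\le3/4$, and so $\Sigma\ge k/4\ge1/(16s)$. By \eqref{eq:psi} and the arithmetic-geometric mean inequality,
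\[
g(\theta)\ge\frac1{36}\min\{K^2s,\sigma\}+\frac1{128Ts}\ge\frac1{36}\min\Bigl\{\frac K{\sqrt T},\sigma\Bigr\}>\eps .
\]

\textbf{Step 2: each call reveals at most one new vertex.}
The oracle returns the minimizing vertex of smallest index. Suppose that an algorithm always stops after fewer than $T-m$ calls. Fix $e_j,u_j$ for $j\le m$ in advance.

At call $t$, put $j=m+t$. Choose $e_j$ orthogonal to the earlier $e_i$ and to the $x$-parts of all queries so far. Choose $u_j$ orthogonal to the earlier $u_i$ and to the $z$-parts of all queries so far. Later vectors will satisfy the same conditions, so the current query takes the same value on $\zeta_j,\dots,\zeta_T$. The answer is thus determined by $\zeta_1,\dots,\zeta_j$.

When the algorithm returns $(x,z)$, choose the remaining vectors in the same way, and also orthogonal to $x$. Each choice imposes fewer than $2T$ linear conditions, so it is possible. If $(x,z)\in\mathcal C$, then $\pi_T=\langle x,e_T\rangle=0$, and its gap exceeds $\eps$ by Step 1. The algorithm fails, so at least $T-m\ge T/2$ calls are needed.
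\end{proof}

Since the data are known, line searches are free in this model. Theorem~\ref{th:lmo} therefore applies to CR-VarPro with every deterministic stepsize rule.

\subsection{Example 2: A hidden model on the unit ball}

For $T\ge1$, $0<\mu\le1$ and $x\in\R^{T+1}$, define
\[
\Upsilon(t)=120\int_1^t\frac{u^2(u-1)}{1+u^2}\,du,\qquad
Q(x)=\frac{\sqrt\mu}2(x_1-1)^2+\frac12\sum_{i=1}^T(x_{i+1}-x_i)^2,
\]
and $F(x)=Q(x)+\mu\sum_{i=1}^T\Upsilon(x_i)$. We use the following published result.

\begin{Lemma}[{\cite[Lemmas 2 and 3, with $r=1$]{CDHS}}]\label{lem:cdhs}
We have $\Upsilon\ge0$ and $\Upsilon(0)\le10$. If $x_T=x_{T+1}=0$, then $\|\nabla F(x)\|>\mu^{3/4}/4$.
\end{Lemma}

We also need $\|\nabla^2Q\|\le5$ and three elementary inequalities:
\begin{equation}\label{eq:ups}
|\Upsilon''(t)|\le240,\qquad\Upsilon(t)\ge t^2-4,\qquad(t-1)\Upsilon'(t)\ge\Upsilon(t)-10 .
\end{equation}
The first follows from $\Upsilon''(t)=120(t^4+3t^2-2t)/(1+t^2)^2$. The second is trivial for $|t|\le2$, and for $|t|\ge2$ the derivative $\Upsilon'(t)$ has the sign of $t$ and modulus at least $2|t|$. For the third, note that $(t-1)\Upsilon'(t)\ge0$, that $\Upsilon\le10$ on $[0,1]$, and that $|\Upsilon'|$ increases as $t$ moves away from $[0,1]$.

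\begin{Th}\label{th:chain}
Let $1\le\tau\le1/\sigma$ and $0<\eps\le10^{-8}\sigma$. On the problems in $\Fbi(\lambda,\tau)$ whose feasible set is the Euclidean unit ball, a deterministic algorithm needs, in the worst case,
\begin{itemize}
\item[(i)] $\Omega(K^{3/2}\eps^{-2})$ calls if it uses products;
\item[(ii)] $\Omega(K\sigma^{-1/2}\eps^{-2})$ calls if it uses reduced Jacobians;
\item[(iii)] $\Omega(K\eps^{-2})$ calls if it uses data Jacobians.
\end{itemize}
For $\tau=1$, statements (i) and (iii) hold already on $\Fcl(\lambda)$.
\end{Th}

\begin{proof}
Choose a model and two parameters as follows.
\[
\begin{array}{c|ccc}
&\text{Model}&\omega&\mu\\\hline
\text{(i)}&\text{I if $\tau=1$, otherwise II}&1/K&1/K\\
\text{(ii)}&\text{III}&\sigma&\sigma\\
\text{(iii)}&\text{I if $\tau=1$, otherwise II}&1/K&1
\end{array}
\]
In each row $\Lambda\omega=K$ and $\omega\le\sigma$. Put $T=\lfloor10^{-14}K\mu^{-1/2}\eps^{-2}\rfloor$, so that $T\ge\mu^{-1/2}$. We show that at least $T$ calls are needed, which proves all three statements. Set
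\[
a=10^{-3},\quad h=(100KT)^{-1/2},\quad s_*=\frac{\omega^2}{16},\quad
q(\xi)=\frac{a\omega h^2}{\mu}F(\xi/h),\quad q_0=10a\omega h^2T=\frac a{10\Lambda}.
\]

\textbf{Step 1: the instance.}
We split $q=\|\rho\|^2+\tilde q$ with $\rho$ affine. In rows (i) and (ii), where $\mu=\omega$, take
\[
\rho_1=(a\sqrt\mu/2)^{1/2}(\xi_1-h),\qquad
\rho_i=(a/2)^{1/2}(\xi_i-\xi_{i-1})\quad(2\le i\le T+1),
\]
and $\tilde q=a\omega h^2\sum_{i\le T}\Upsilon(\xi_i/h)$. In row (iii) take $\rho=0$ and $\tilde q=q$.

In all rows $\|D\rho\|^2\le5a/2$, $\tilde q\ge0$ and $\|\nabla^2\tilde q\|\le245a\omega\le\omega/4$. The last two facts imply $\|\nabla\tilde q\|^2\le\omega\tilde q/2$. The function $\chi:=(s_*+\tilde q)^{1/2}$ is at least $\omega/4$, and it satisfies
\[
\|\nabla\chi\|^2=\frac{\|\nabla\tilde q\|^2}{4\chi^2}\le\frac\omega8,
\qquad
\|\nabla^2\chi\|\le\frac{\frac12\|\nabla^2\tilde q\|+\|\nabla\chi\|^2}{\chi}\le1 .
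\]
Let $p=3T$, let $\mathcal C$ be the unit ball of $\R^p$, and let $\theta^{(0)}=0$. For $U,V\in\R^{p\times(T+1)}$ with orthonormal columns $u_j,v_j$, define
\[
c(\theta)=\bigl(V\rho(\xi),\ \chi(\xi)\bigr),\qquad\xi=U^\top\theta .
\]
Then $s=s_*+q(\xi)$, $\|Dc\|\le1/2$ and $\|D^2c\|\le1$. Since $T\ge\mu^{-1/2}$,
\[
q(0)\le a\omega h^2\bigl(\tfrac12\mu^{-1/2}+10T\bigr)\le2q_0=\frac1{5000\Lambda}.
\]
Hence $\|c(0)\|\le1/2$, and $\|c\|\le1$ on $\mathcal C$. At $\theta=0$ we have $s\le\min\{1,s_*+1/\Lambda\}$. In rows (i) and (iii), where $\omega^2=1/\Lambda$, we also have $s\le1/\Lambda$ there. By Lemma~\ref{lem:models}, $f(0)\le1$ and the problem lies in the required class.

\textbf{Step 2: if $\theta\in\mathcal C$ and $\xi_T=\xi_{T+1}=0$, then $g(\theta)>\eps$.}
Choosing $u=U\eta$ in \eqref{eq:gap} gives
\begin{equation}\label{eq:test}
g(\theta)\ge\psi'(s)\,\langle\nabla q(\xi),\xi-\eta\rangle\qquad\text{for every }\|\eta\|\le1 .
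\end{equation}

\emph{Case 1: $q(\xi)\le2q_0$.}
Then $s\le\lambda$ and $\sum_{i\le T}\Upsilon(\xi_i/h)\le20T$. By \eqref{eq:ups} and $\xi_{T+1}=0$, we get $\|\xi\|^2\le24Th^2\le1/4$. Take $\eta=-\nabla q/\|\nabla q\|$ in \eqref{eq:test}. Lemma~\ref{lem:cdhs} and \eqref{eq:psi} give
\[
g(\theta)\ge\frac\Lambda{72}\cdot\frac{\|\nabla q(\xi)\|}2
>\frac{\Lambda a\omega h}{576\,\mu^{1/4}}
=\frac a{5760}\Bigl(\frac K{T\sqrt\mu}\Bigr)^{1/2}
\ge\frac{10^4}{5760}\,\eps>\eps .
\]

\emph{Case 2: $q(\xi)>2q_0$.}
We have $\langle\nabla Q(x),x-\mathbf 1\rangle=2Q(x)$, so \eqref{eq:ups} gives $\langle\nabla F(x),x-\mathbf 1\rangle\ge F(x)-10\mu T$. The vector $\eta=h\mathbf 1$ has norm at most $1$, and \eqref{eq:test} yields
\[
g(\theta)\ge\psi'(s)(q-q_0)\ge\psi'(s)\,q/2 .
\]
If $s\le\lambda$, this is at least $\Lambda q_0/72=a/720>\eps$. If $s>\lambda$, then $q=s-s_*\ge s/2$, and it is at least $\sigma/48>\eps$.

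\textbf{Step 3: each call reveals at most one new column of $U$ and of $V$.}
In each model, $Z$ is a fixed affine function of $(c,s)$. A product query $(\theta,d,E)$ can therefore be answered from
\begin{equation}\label{eq:answers}
c(\theta),\qquad Dc(\theta)d,\qquad Dc(\theta)^\top(e,e_*),\qquad\nabla s(\theta),
\end{equation}
where $(e,e_*)\in\R^p\times\R$ is a fixed linear image of $E$. In row (ii), these quantities also determine $D\widehat w$ and $J$, because $\widehat w$ and $r$ are fixed functions of $s$. In row (iii) they determine $DZ$, because $c=(0,\sqrt s)$. So in every row the answer of the oracle is determined by \eqref{eq:answers}.

Suppose that an algorithm always stops after fewer than $T$ calls. At call $t$, choose $u_t$ orthogonal to the earlier $u_j$ and to all vectors $\theta,d$ queried so far. Choose $v_t$ orthogonal to the earlier $v_j$ and to all vectors $e$ so far. Later columns will satisfy the same conditions. At call $t$, the vectors $\xi=U^\top\theta$, $U^\top d$ and $V^\top e$ are then supported on the first $t-1$ coordinates.

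The matrix $D\rho$ is bidiagonal, $\nabla^2Q$ is tridiagonal, and $\Upsilon'(0)=0$. Hence
\[
\rho(\xi),\qquad D\rho\,U^\top d,\qquad D\rho^\top V^\top e,\qquad\nabla\tilde q(\xi),\qquad\nabla q(\xi)
\]
are supported on the first $t$ coordinates. It follows that \eqref{eq:answers} depends only on the first $t$ columns of $U$ and $V$.

When the algorithm returns $\theta$, choose the remaining columns in the same way, with the $u_j$ also orthogonal to $\theta$. Each choice imposes at most $T+2(T-1)+1<p$ linear conditions, so it is possible. The columns $u_T$ and $u_{T+1}$ are among those chosen at the end, so $\xi_T=\xi_{T+1}=0$. By Step 2 the algorithm fails.
\end{proof}

\section{Conclusions}

For normalized problems, deterministic algorithms and $\eps\le10^{-8}\sqrt\lambda$, we have determined the dimension-free complexity of constrained variable projection for four oracles, up to absolute constants. The guarantee of \cite{ZVRT} cannot be improved in linear minimizations. It can be improved in evaluations of the model, because most of the curvature created by the elimination is locally constant. The size of the gain depends on how much of that curvature the oracle reveals. The Golub--Pereyra Jacobians reveal all of it for classical problems, but not for bilevel ones.

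The examples have dimension growing with $1/\eps$, and the bounds count oracle calls, not running time. We have not treated randomized algorithms or larger values of $\eps$. We also do not know whether one method can attain the optimal number of products together with the optimal number of linear minimizations.

\end{document}
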